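# Limiting $\mathcal U$-Hessians Minorize the Quadratic Bundle of a Prox-regular Function

Claude

*Autonomous unpublished manuscript*

A $\mathcal U$-Hessian gives a second-order epi-derivative, but the converse can fail for almost every subgradient, even for a convex function of one variable. We prove a one-sided converse for every prox-regular function on $\mathbb R^n$: each quadratic second-order epi-derivative, and each limit of such derivatives, is bounded below by a single limit of $\mathcal U$-Hessians taken at nearby points. No active manifold or other structure is assumed. It follows that the $\mathcal U$-Hessians of such a function determine its strict second subderivative, its variational convexity and its tilt stability, with exact moduli. For finite-dimensional $C^2$ programs with an arbitrary closed convex constraint set, under Robinson's qualification, we characterize tilt stability by a uniform version of the classical second-order necessary condition. We also deduce that $C^1$ semiconvex viscosity solutions of the special Lagrangian equation have locally area-minimizing gradient graphs.

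*Keywords:* $\mathcal U$-Hessian, second-order epi-derivative, quadratic bundle, proximal point, tilt stability

*2020 Mathematics Subject Classification:* Primary: 49J52, 90C31; Secondary: 49J53, 26B25, 35D40

## 1. Introduction and motivation

In his 1980 thesis [16], C. Lemaréchal asked whether the Hessian has an adequate generalization to nonsmooth functions. One test of adequacy comes from the smooth theory, where lower bounds on Hessians near a point decide convexity, stability of minimizers and the number of directions of negative curvature. A generalized Hessian should decide the same things.

Variational Analysis has produced objects that characterize convexity and stability properties of general prox-regular functions. These include coderivatives [26] and graphical derivatives [6] of the subdifferential. They also include the *quadratic bundle* [29], [15], [30], which collects the limits of quadratic second-order epi-derivatives; see also [10]. All of these are defined through convergence of graphs or epigraphs.

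The $\mathcal U$-Hessian of [17] and [11] is more concrete. One minimizes over the subspace $\mathcal V$ in which the function has a kink, and takes an ordinary second-order expansion of the result on $\mathcal U=\mathcal V^\perp$. Mifflin and Sagastizábal [20, Theorem 3.2] proved that a $\mathcal U$-Hessian at a relative interior subgradient is a second-order epi-derivative. For $C^2$-partly smooth functions, under nondegeneracy, it characterizes tilt stability [18], [19]. Other links between tilt stability and $\mathcal{VU}$-structure appear in [9].

Without such structure there is reason to doubt that $\mathcal U$-Hessians see enough. An epi-derivative can be infinite in a direction for two different reasons:

- the function has a kink in that direction, which $\mathcal{VU}$-theory detects;
- the function has infinite curvature there but no kink, in which case there is no $\mathcal U$-Hessian.

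The second case can occur for almost every subgradient (Example 3.4). It therefore cannot be discarded by appeal to the theorems of Rademacher and Alexandrov.

We show that it can nevertheless be discarded whenever one seeks lower bounds. By Theorem 3.2, *every element of the quadratic bundle of a prox-regular function is minorized by a limit of $\mathcal U$-Hessians*. No convex hull is taken. The result thus applies also to conditions that averaging does not preserve, such as a bound on the number of negative eigenvalues. In this one-sided sense the $\mathcal U$-Hessian is adequate for all prox-regular functions. The inequality cannot be improved to an equality.

In the proof we pick, among the Jacobians of the proximal mapping that exceed a given matrix, one of largest rank. If the mapping were $C^1$, this rank would be locally constant and the kernels would be tangent to flat fibers, as in the work of Hartman and Nirenberg [12]. Those fibers are pieces of translated subdifferentials. Here the Jacobian is only measurable, and its rank may be larger at points arbitrarily close by. We obtain the flat fibers by combining a volume estimate with a maximum principle.

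Section 2 collects definitions and expresses them in terms of the proximal mapping. Subsection 3.1 contains the rank argument and Subsection 3.2 the main theorem. Subsection 3.3 treats variational convexity and tilt stability, including constrained problems with no second-order regularity assumption on the constraint set. Subsection 3.4 gives an application to elliptic equations.

## 2. Basic definitions and previous results

Our notation is mostly that of [31]. The closed ball of radius $r$ about $0$ is $\mathbb B_r$, and $y_U$ is the orthogonal projection of $y$ onto a subspace $U$. For symmetric matrices, $A\succ B$ means that $A-B$ is positive definite. A function *has a Hessian* at a point if it has a second-order Taylor expansion there.

### 2.1. Notions from Variational Analysis

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), with regular and limiting subdifferentials $\hat\partial f$ and $\partial f$. A *pair* is a point $(x,g)$ with $g\in\partial f(x)$. Convergence and nearness of pairs always refer to $(x,g,f(x))$.

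- For $s\in\mathbb R$, $f$ is *variationally $s$-convex* at $\bar x$ for $\bar g\in\partial f(\bar x)$ if
$$f(x')\ge f(x)+\langle g,x'-x\rangle+\tfrac s2|x'-x|^2\tag{1}$$
for all $x'$ near $\bar x$ and all pairs $(x,g)$ near $(\bar x,\bar g)$. See [28] and [15, Proposition 2.4] for equivalent definitions. When $s=-\rho<0$, this is *prox-regularity* with parameter $\rho$ [24].

- The *second-order epi-derivative* $\mathrm d^2f(x|g)$ is the epi-limit as $t\searrow0$, if it exists, of
$$\Delta_t^2f(x|g)(w):=2t^{-2}\big[f(x+tw)-f(x)-t\langle g,w\rangle\big].$$
We call it *quadratic* if it is a quadratic form on a subspace and $+\infty$ elsewhere.

- The *quadratic bundle* $\operatorname{quad}f(\bar x|\bar g)$ is the set of epi-limits of quadratic epi-derivatives $\mathrm d^2f(x_i|g_i)$ along pairs converging to $(\bar x,\bar g)$. We omit the factor $\frac12$ used in [29], [15].

We use three standard facts.

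**(C1)** A finite convex function on an open convex set has a Hessian almost everywhere. If it is $C^1$, it has a Hessian exactly where its gradient is differentiable [31, 13.42 and 13.51].

**(C2)** If a convex function has a positive definite Hessian at a point, its conjugate has the inverse Hessian at the corresponding point [31, 13.21 and 7.17].

**(C3)** If finite convex functions on an open convex set converge to finite limits on a dense subset, they converge locally uniformly to a convex function. Wherever that function is differentiable, their subgradients converge to its gradient [27, Theorems 10.8 and 24.5].

For a matrix $A\succeq0$, put
$$A^\sharp(w):=\sup_y\{2\langle w,y\rangle-\langle y,Ay\rangle\}.$$
This is the quadratic form of the inverse of $A$ on the range of $A$, and is $+\infty$ off that range. The map $A\mapsto A^\sharp$ reverses order. It turns convergence of matrices into epi-convergence, and conversely [31, 11.34].

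### 2.2. $\mathcal{VU}$-spaces and $\mathcal U$-Hessians

Our standing assumption is the following.

**(A)** *The lsc function $f$ is prox-regular at $\bar x$ for $\bar g$ with parameter $\rho$, and*
$$f(x)\ge f(\bar x)+\langle\bar g,x-\bar x\rangle-\tfrac\rho2|x-\bar x|^2\quad\text{for all }x\in\mathbb R^n.$$

The global inequality, also used in [20], loses no generality in local questions. It follows from prox-regularity once the indicator of a small closed ball about $\bar x$ is added to $f$.

Fix $R>\rho$. For a pair $(x,g)$ near $(\bar x,\bar g)$, prox-regularity puts $g$ in the convex set $\hat\partial f(x)$. We define
$$\mathcal V(x):=\operatorname{lin}\big(\hat\partial f(x)-g\big),\qquad\mathcal U(x):=\mathcal V(x)^\perp .$$
These are the spaces of [17], [20] when $f$ is subdifferentially regular at $x$. Either may be $\{0\}$. The quadratic sub-Lagrangian [11] at this pair is
$$\Phi_R(u):=\inf_{v\in\mathcal V(x)}\Big\{f(x+u+v)-\langle g,v\rangle+\tfrac R2|v|^2\Big\},\qquad u\in\mathcal U(x).$$

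**Definition 2.1.** The function $f$ has a *$\mathcal U$-Hessian* $H=H(x|g)$ at $(x,g)$ if $g\in\operatorname{ri}\hat\partial f(x)$ and $H$ is a symmetric operator on $\mathcal U(x)$ such that
$$\Phi_R(u)=f(x)+\langle g,u\rangle+\tfrac12\langle u,Hu\rangle+o(|u|^2).$$
We then let $q_{x,g}(w)$ equal $\langle w,Hw\rangle$ on $\mathcal U(x)$ and $+\infty$ elsewhere.

The pair is *parabolic* if, in addition, for each $w\in\mathcal U(x)$ there are a vector $\zeta$ and an arc $\chi$ such that, as $t\searrow0$,
$$\begin{aligned}\chi(t)&=x+tw+\tfrac12t^2\zeta+o(t^2),\\ f(\chi(t))&=f(x)+\langle g,\chi(t)-x\rangle+\tfrac12t^2\langle w,Hw\rangle+o(t^2).\end{aligned}\tag{2}$$

The *limiting $\mathcal U$-Hessians* are the epi-limits of $q_{x_i,g_i}$ along pairs converging to $(\bar x,\bar g)$. They form a set denoted by $\operatorname{quad}_{\mathcal U}f(\bar x|\bar g)$.

### 2.3. Proximal coordinates for prox-regular functions

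Assume (A). After a translation and the subtraction of an affine function, we may suppose that $\bar x=\bar g=0$ and $f(0)=0$. Put
$$F:=f+\tfrac R2|\cdot|^2,\qquad h:=F^*,\qquad\sigma:=(R-\rho)/2.$$
Since $F\ge\sigma|\cdot|^2$, the convex function $h$ is finite everywhere. The next lemma is essentially known [24], [31, 13.37].

**Lemma 2.2.** *There is an open ball $\Omega$ about $0$ with the following properties.*

*(i) For $z\in\Omega$, the function $F-\langle z,\cdot\rangle$ has a unique minimizer $x=p(z)$, and*
$$F(x')\ge F(x)+\langle z,x'-x\rangle+\tfrac\sigma2|x'-x|^2\quad\text{for all }x'\in\mathbb R^n.\tag{3}$$
*On $\Omega$, the mapping $p$ is Lipschitz continuous and equals $\nabla h$.*

*(ii) The mapping $z\mapsto(p(z),z-Rp(z))$ is a homeomorphism of $\Omega$ onto an open neighborhood of $(0,0)$ in the set of pairs.*

*(iii) If $(x,g)$ corresponds to $z$, the fiber $Z(x):=\{z'\in\Omega:p(z')=x\}$ is convex and $\operatorname{lin}(Z(x)-z)=\mathcal V(x)$. Moreover, $g\in\operatorname{ri}\hat\partial f(x)$ if and only if $z\in\operatorname{ri}Z(x)$.*

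**Proof.** For a pair near $(0,0)$ and $z=g+Rx$, prox-regularity gives (3) for $x'$ in a fixed ball about $0$. Outside that ball, (3) follows from $F(x')\ge\sigma|x'|^2$ when $|x|$, $|g|$ and $|f(x)|$ are small enough. So (3) holds for all pairs in an open neighborhood $\Gamma$ of $(0,0)$.

For any $z$, a minimizer $x$ of $F-\langle z,\cdot\rangle$ exists. It satisfies $z-Rx\in\hat\partial f(x)$ and $\sigma|x|^2\le F(x)\le\langle z,x\rangle$. Hence $(x,z-Rx)\in\Gamma$ for $z$ in a small ball $\Omega$. Now (3) gives uniqueness and the Lipschitz constant $1/\sigma$. Since $p$ is a continuous selection of $\partial h$, it equals $\nabla h$.

By (3), the image in (ii) is $\{(x,g)\in\Gamma:g+Rx\in\Omega\}$. Also $F(p(z))=\langle z,p(z)\rangle-h(z)$ is continuous in $z$. This proves (ii).

Finally, $Z(x)=\Omega\cap\operatorname{argmin}(h-\langle x,\cdot\rangle)$ is convex. By (ii) it coincides near $z$ with the convex set $\hat\partial f(x)+Rx$, which gives (iii). □

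The point $p(z)$ is the proximal point of $z/R$ with parameter $R$. By *recentering* at $z\in\Omega$, with corresponding pair $(x,g)$, we mean passing to
$$\tilde F(y):=F(x+y)-F(x)-\langle z,y\rangle,\qquad\tilde h(y):=h(z+y)-h(z)-\langle x,y\rangle .$$
Then $\tilde h=\tilde F^*$ and, by (3),
$$F_t(w):=2t^{-2}\tilde F(tw)=\Delta^2_tf(x|g)(w)+R|w|^2\ \ge\ \sigma|w|^2.\tag{4}$$

**Lemma 2.3.** *Let $z\in\Omega$, and suppose $\nabla^2h(z)$ exists and is positive definite on a subspace $U$. With $V:=U^\perp$, define*
$$L(u,b):=\sup_{a\in U}\{\langle u,a\rangle-\tilde h(a+b)\},\qquad(u,b)\in U\times V.$$
*Then $L$ is convex in $u$ and concave in $b$, and*
$$L(u,b)\le\tilde F(u+v)-\langle b,v\rangle\quad\text{for all }v\in V.\tag{5}$$
*For $(u,b)$ near $(0,0)$, $L(u,b)$ is finite and equality holds in (5) for some $v=v(u,b)$.*

**Proof.** Convexity in $u$ is clear. Concavity in $b$ holds because partial minimization preserves convexity, and (5) is Fenchel's inequality.

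The function $\tilde h$ is positive on a small sphere about $0$ in $U$. So for small $(u,b)$ the supremum is attained at some $a$ inside that sphere, with $z+a+b\in\Omega$. There $\nabla\tilde h(a+b)=u+v$ for some $v\in V$. By Lemma 2.2(i), $\tilde h(a+b)=\langle a+b,u+v\rangle-\tilde F(u+v)$, which gives equality in (5). □

In the following lemma, item (i) is known from [25] and [15, Proposition 3.6]. The "only if" part of (ii) follows the argument of [20, Lemma 3.1 and Theorem 3.2].

**Lemma 2.4.** *Let the pair $(x,g)$ correspond to $z\in\Omega$.*

*(i) The function $f$ has a quadratic epi-derivative at $(x,g)$ if and only if $A=\nabla^2h(z)$ exists. In that case $\mathrm d^2f(x|g)=A^\sharp-R|\cdot|^2$.*

*(ii) The function $f$ has a $\mathcal U$-Hessian at $(x,g)$ if and only if $z\in\operatorname{ri}Z(x)$, $A=\nabla^2h(z)$ exists and $\ker A=\mathcal V(x)$. In that case $\mathrm d^2f(x|g)=q_{x,g}$.*

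**Proof.** (i) We have
$$h_t(y):=2t^{-2}\tilde h(ty)=\sup_w\{2\langle y,w\rangle-F_t(w)\}.$$
If $F_t$ has a quadratic epi-limit, then by (4) this limit is $A^\sharp$ for some $A\succeq0$. The uniform coercivity in (4) gives $h_t(y)\to\langle y,Ay\rangle$; see [31, 7.33]. By (C3), $A=\nabla^2h(z)$.

Conversely, suppose $A=\nabla^2h(z)$ exists. The inequalities $F_t(w')\ge2\langle y,w'\rangle-h_t(y)$ show that the lower epi-limit of $F_t$ is at least $A^\sharp$. Equality holds in them at $w_t:=(p(z+ty)-x)/t$. Since $w_t\to Ay$, we get $F_t(w_t)\to\langle y,Ay\rangle=A^\sharp(Ay)$. So $F_t$ epi-converges to $A^\sharp$.

(ii) For $u\in\mathcal U(x)$, set
$$\Lambda(u):=\inf_{v\in\mathcal V(x)}\tilde F(u+v)=\Phi_R(u)-f(x)-\langle g,u\rangle+\tfrac R2|u|^2.$$
Suppose a $\mathcal U$-Hessian exists. Then $z\in\operatorname{ri}Z(x)$. Applying (3) at the points of $Z(x)$ near $z$ gives $\tilde F(u+v)\ge\gamma|v|$ for some $\gamma>0$. Thus $F_t$ has epi-limit $+\infty$ off $\mathcal U(x)$, and the minimizers $v(u)$ defining $\Lambda(u)$ are $O(|u|^2)$.

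We also have $F_t(w')\ge2t^{-2}\Lambda(tw'_{\mathcal U(x)})$. For $w\in\mathcal U(x)$, equality holds at $w'=w+v(tw)/t$, which tends to $w$. Hence $F_t$ epi-converges to $q_{x,g}+R|\cdot|^2$. By (i), $A$ exists and has range $\mathcal U(x)$.

For the converse, apply Lemma 2.3 with $U=\mathcal U(x)$. Near $0$, $\Lambda$ equals $L(\cdot,0)$, which is the conjugate of $\tilde h|_U$. By (C2), $\Lambda$ has a Hessian at $0$, where its value and gradient vanish. Together with Lemma 2.2(iii), this gives a $\mathcal U$-Hessian. □

In particular, $\mathcal U$-Hessians near $(\bar x,\bar g)$ do not depend on $R$ or on the values of $f$ far from $\bar x$. Since the Hessians of $h$ are bounded on $\Omega$, we also obtain
$$\operatorname{quad}f(\bar x|\bar g)=\big\{A^\sharp-R|\cdot|^2:\ A=\lim\nabla^2h(z_i),\ z_i\to0\big\}.\tag{6}$$
This set is nonempty, is compact for epi-convergence, and contains $\operatorname{quad}_{\mathcal U}f(\bar x|\bar g)$.

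## 3. Main results

By Lemma 2.4, we have to find points where the kernel of $\nabla^2h$ is accounted for by an actual fiber of $p$, while keeping a lower bound on $\nabla^2h$.

We allow for exceptional sets. For $j=0,\dots,n$, fix any set $N_j\subset\mathbb R^n$ of $j$-dimensional Hausdorff measure zero, so that $N_0=\emptyset$. Call a pair $(x,g)$ *admissible* if it has a $\mathcal U$-Hessian, is parabolic, and satisfies $x\notin N_{\dim\mathcal U(x)}$.

### 3.1. Maximal rank gives $\mathcal V$-spaces

**Lemma 3.1.** *Assume (A), with the notation of Subsection 2.3. Let $O\subset\Omega$ be open and let $B$ be a symmetric matrix. If $\nabla^2h\succ B$ at some point of $O$, then $\nabla^2h\succ B$ at a point of $O$ whose corresponding pair is admissible.*

**Proof.** Among the points of $O$ where $\nabla^2h$ exists and $\nabla^2h\succ B$, choose one at which the rank $k$ of $\nabla^2h$ is largest. Recenter there and drop the tildes, translating $\Omega$, $O$ and the sets $N_j$ accordingly. The chosen point is now $0$, with $h(0)=0$ and $p(0)=0$. Put
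$$A:=\nabla^2h(0),\qquad U:=\operatorname{range}A,\qquad V:=\ker A,\qquad m:=n-k.$$
Fix $\varepsilon>0$ such that
$$A-2\varepsilon I\succ B\qquad\text{and}\qquad A\succeq2\varepsilon I\ \text{ on }U.\tag{7}$$
We write vol for Lebesgue measure on the relevant subspace, and for counting measure on $\{0\}$. The positive constants $c_1,c_2,\eta$ below do not depend on the small radius $r$.

*Step 1: A contact set of definite density.* Let $\ell(z):=h(z)-\frac12\langle z,(A-\varepsilon I)z\rangle$. Choose $r_0>0$ with $\mathbb B_{r_0}\subset O$ and
$$\ell(z)\ge\tfrac\varepsilon4|z|^2\quad\text{on }\mathbb B_{r_0}.\tag{8}$$
For $r<r_0$, let $C_r$ be the compact set of points $z\in\mathbb B_r$ such that
$$h(z')\ge h(z)+\langle p(z),z'-z\rangle+\tfrac12\langle z'-z,(A-\varepsilon I)(z'-z)\rangle\quad\text{for all }z'\in\mathbb B_{r_0}.\tag{9}$$
If $|y|\le\varepsilon r/4$, then by (8) any minimizer $z$ of $\ell-\langle y,\cdot\rangle$ over $\mathbb B_{r_0}$ lies in $\mathbb B_r$. It therefore satisfies $\nabla\ell(z)=y$ and belongs to $C_r$. Since $\nabla\ell$ is Lipschitz continuous, $\operatorname{vol}C_r\ge c_1r^n$.

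*Step 2: Many contact points share the $U$-component of their gradient.* Define the Lipschitz mapping
$$\Psi(z):=\big(p(z)_U,\ z_V\big)\in U\times V,$$
and the compact set $E:=\Psi(C_r)$. Suppose $z,z'\in C_r$ and $z_V=z'_V$. Adding the two inequalities (9) and using (7) gives
$$|p(z)_U-p(z')_U|\ge\varepsilon|z-z'|.$$
By Fubini's theorem, $\operatorname{vol}E\ge\varepsilon^kc_1r^n$.

The projection of $E$ onto $U$ lies in a ball of radius $O(r)$. Writing $E_u:=\{b\in V:(u,b)\in E\}$, we conclude that for a suitable $c_2$ the set
$$D:=\{u\in U:\operatorname{vol}E_u>c_2r^m\}$$
has positive measure. If $m\ge1$, choose $\eta$ so that two balls of radius $\eta r$ in $V$ have total volume at most $c_2r^m$. If $m=0$, the next step is not needed.

*Step 3: A maximum principle.* We claim that, for all small $r$,
$$z_0,z_1\in C_r,\quad p(z_0)_U=p(z_1)_U,\quad|(z_1-z_0)_V|\ge\eta r\quad\Longrightarrow\quad p(z_0)=p(z_1).\tag{10}$$
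All estimates in this step are as $r\to0$, uniformly in $z_0$ and $z_1$.

Let $d:=z_1-z_0$ and $e:=p(z_1)-p(z_0)$, so that $e\in V$. Differentiability of $p$ at $0$ gives $e-Ad=o(r)$. Since $Ad\in U$ is orthogonal to $e$, we obtain
$$e=o(r),\qquad d_U=o(r).\tag{11}$$
Introduce affine coordinates $z=z_0+td+w$, where
$$t=\frac{\langle z-z_0,d_V\rangle}{|d_V|^2},\qquad w\perp d_V.$$
Consider the quadratic polynomial
$$\varphi(z):=(1-t)\big[h(z_0)+\langle p(z_0),w\rangle\big]+t\big[h(z_1)+\langle p(z_1),w\rangle\big]+\tfrac12\langle w,(A-\varepsilon I)w\rangle .$$
For a vector $y=\tau d+w$ with $w\perp d_V$,
$$\langle y,\nabla^2\varphi\,y\rangle=2\tau\langle e,w\rangle+\langle w,(A-\varepsilon I)w\rangle.\tag{12}$$
If $|y|=1$, then $|\tau|\le1/(\eta r)$. By (11), $\tau e=o(1)$ and $w=\Pi y+o(1)$, where $\Pi$ is the orthogonal projection onto $d_V^\perp$. Because $Ad_V=0$, the right side of (12) equals $\langle y,Ay\rangle-\varepsilon|\Pi y|^2+o(1)$. Hence, for small $r$,
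$$\nabla^2\varphi\succeq A-2\varepsilon I\succ B.\tag{13}$$

Let $S:=\{z\in\mathbb B_{r_0}:0\le t\le1\}$. On the parts of its boundary where $t=0$ or $t=1$, (9) gives $h\ge\varphi$. On $S$ we have $w=z+O(r)$, and therefore
$$\varphi(z)=\tfrac12\langle z,(A-\varepsilon I)z\rangle+O(r).$$
By (8), $h-\varphi\ge\varepsilon r_0^2/4-O(r)$ on the part of the boundary where $|z|=r_0$. So $h\ge\varphi$ on the whole boundary of $S$ when $r$ is small.

Suppose that $h<\varphi$ somewhere in $S$. For small $\delta>0$, the function
$$\psi:=h-\varphi+\delta t(1-t)$$
is then nonnegative on the boundary of $S$ and has a negative minimum. For every small $y$, the function $\psi-\langle y,\cdot\rangle$ attains its minimum over $S$ in the interior. The Lipschitz mapping $\nabla\psi$ sends the set of these minimizers onto a ball, so that set is not null. By (C1), it contains a point where $h$ has a Hessian. At that point
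$$\nabla^2h\succeq\nabla^2\varphi+2\delta\,\nabla t\,\nabla t^{\top}.$$
By (13), this Hessian satisfies $\nabla^2h\succ B$. For $y=\tau d+w$ with $w\in U$ we have $\langle e,w\rangle=0$, so (12) and (7) give
$$\langle y,\nabla^2h\,y\rangle\ge\varepsilon|w|^2+2\delta\tau^2.$$
The Hessian is thus positive definite on $U+\mathbb Rd$, which has dimension $k+1$. This contradicts the choice of $k$.

Therefore $h\ge\varphi$ on $S$. On the segment $[z_0,z_1]$ the function $\varphi$ is the chord of $h$, so the convex function $h$ is affine there. Its supporting affine function at $z_0$ then also supports it at $z_1$, and (10) follows.

*Step 4: The kernel is a $\mathcal V$-space.* Apply Lemma 2.3 at $0$ with the subspace $U$. Its last assertion holds on a product $W_U\times W_V$ of open balls. Fix $r$ so small that (10) holds and $E\subset W_U\times W_V$.

Let $N$ be the null set of points of $\mathbb B_r$ where $h$ has no Hessian. Then $\Psi(N)$ is null as well. Choose $u\in D$ with the following properties, each of which holds for almost every $u\in W_U$:

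- the slice $\{b:(u,b)\in\Psi(N)\}$ is null in $V$;
- $u$ is not in the projection of $N_k$ onto $U$;
- $L(\cdot,b)$ has a Hessian at $u$ for all $b$ in a fixed countable dense subset of $W_V$.

If $m\ge1$, then for any two points of $E_u$ there is a third at distance at least $\eta r$ from both, by the choice of $\eta$. By (10), $p$ takes a single value $x$ on $\{z\in C_r:p(z)_U=u\}$. This is trivially true if $m=0$. The fiber $Z:=Z(x)$ projects onto a convex set $Z_V\supset E_u$ of positive measure in $V$. Hence $\dim\mathcal V(x)=\dim Z\ge m$.

Almost every $b\in E_u$ lies in the open convex set $G:=W_V\cap\operatorname{int}Z_V$ and satisfies $(u,b)\notin\Psi(N)$. For such a $b$, take $z\in C_r$ with $\Psi(z)=(u,b)$. Then $\nabla^2h(z)$ exists, and (9) gives
$$\nabla^2h(z)\succeq A-\varepsilon I\succ B.$$
By (7), the kernel of $\nabla^2h(z)$ meets $U$ only at $0$, so it has dimension at most $m$. It contains $\mathcal V(x)$, because $p$ is constant on the convex set $Z$. Consequently
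$$\ker\nabla^2h(z)=\mathcal V(x),$$
and projection onto $V$ is an affine bijection from $\operatorname{aff}Z$ to $V$. Since $b\in\operatorname{int}Z_V$, we have $z\in\operatorname{ri}Z$. By Lemma 2.4(ii), the corresponding pair has a $\mathcal U$-Hessian. Also $\dim\mathcal U(x)=k$, and $x\notin N_k$ because $x_U=u$.

*Step 5: Almost every such $b$ gives a parabolic pair.* For $b\in G$, write the point of $Z$ above $b$ as $a(b)+b$. Here $a(b)=a_0+Mb$, with $M:V\to U$ linear. The point $a(b)$ attains the supremum defining $L(u,b)$. It is therefore a subgradient of $L(\cdot,b)$ at $u$, and
$$L(u,b)=F(x)-\langle b,x_V\rangle .$$
It follows that
$$Q_t(w,b):=2t^{-2}\big[L(u+tw,b)-L(u,b)-t\langle a(b),w\rangle\big]$$
is convex in $w\in U$ and concave in $b\in G$.

For $b$ in a dense subset of $G$, $Q_t(\cdot,b)$ converges to a quadratic form as $t\searrow0$. By (C3), $Q_t(w,b)\to Q(w,b)$ for all $w$ and all $b\in G$, with $Q(w,\cdot)$ finite and concave. By continuity in $b$, each $Q(\cdot,b)$ is a quadratic form. Its coefficients are linear combinations of finitely many of the functions $Q(w,\cdot)$. So for almost every $b\in G$, all the functions $Q(w,\cdot)$ are differentiable at $b$. Choose $b$ as in Step 4 with this further property, and let $z=a(b)+b$.

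Given $w\in U$, put $v_t:=v(u+tw,b)$ and $\chi(t):=u+tw+v_t$. By (5) and its equality case, $-v_t$ is a supergradient of $L(u+tw,\cdot)$ at $b$. Hence
$$2t^{-2}\big[x_V-v_t-tM^\top w\big]$$
is a supergradient of $Q_t(w,\cdot)$ at $b$. By (C3) it converges, say to $-\zeta$. Therefore
$$\chi(t)=x+t\xi+\tfrac12t^2\zeta+o(t^2),\qquad\xi:=w-M^\top w.$$
Since $\mathcal V(x)=\{Mb'+b':b'\in V\}$, the vector $\xi$ ranges over all of $\mathcal U(x)$ as $w$ ranges over $U$.

Finally, (5) gives, for every vector $\xi'$,
$$2t^{-2}\big[F(x+t\xi')-F(x)-t\langle z,\xi'\rangle\big]\ge Q_t(\xi'_U,b),$$
with equality when $x+t\xi'=\chi(t)$. The convergence of $Q_t(\cdot,b)$ is locally uniform. Hence the epi-limit of the left side at $\xi$ equals $Q(w,b)$ and is attained along $\chi$. By (4) and Lemma 2.4(ii), this proves (2) for the direction $\xi$. □

The volume estimates in Steps 1 and 3 are the contact-set argument of Alexandrov and Jensen; see [8, Lemma A.3]. Relations between the rank of curvature and the dimension of faces, without a prescribed lower bound $B$, are classical for convex bodies [32, Section 4.5]. Step 5 is related to Alberti's theorem [1] that the singular sets of a convex function are $C^2$-rectifiable.

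### 3.2. Limiting $\mathcal U$-Hessians minorize 2nd-order epi-derivatives

**Theorem 3.2.** *Suppose (A) holds. For every $q\in\operatorname{quad}f(\bar x|\bar g)$ there are admissible pairs $(x_i,g_i)\to(\bar x,\bar g)$ whose $\mathcal U$-Hessian forms $q_{x_i,g_i}$ epi-converge to a function $q'$ satisfying*
$$q'(w)\le q(w)\quad\text{for all }w\in\mathbb R^n.$$
*In particular, $\operatorname{quad}_{\mathcal U}f(\bar x|\bar g)$ is nonempty and has the same minimal elements as $\operatorname{quad}f(\bar x|\bar g)$.*

**Proof.** By (6), $q=A^\sharp-R|\cdot|^2$ with $A=\lim\nabla^2h(z_i)$ and $z_i\to0$. Apply Lemma 3.1 with
$$B=\nabla^2h(z_i)-\tfrac1iI,\qquad O=\{z\in\Omega:|z-z_i|<1/i\}.$$
This gives points $z_i'\to0$ with admissible pairs. Along a subsequence, $\nabla^2h(z'_i)$ converges to some $A'\succeq A$. By Lemma 2.4, the corresponding forms epi-converge to $q':=(A')^\sharp-R|\cdot|^2$, and $q'\le q$. The last assertion follows because $\operatorname{quad}_{\mathcal U}f(\bar x|\bar g)\subset\operatorname{quad}f(\bar x|\bar g)$. □

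If $\mathrm d^2f(\bar x|\bar g)$ exists and is quadratic, it belongs to the bundle, so the theorem applies to it.

For an element $q=A^\sharp-R|\cdot|^2$ of the bundle, let $\lambda_1(q)\le\dots\le\lambda_n(q)$ be its eigenvalues on its domain, completed by $+\infty$. The numbers $1/(\lambda_j(q)+R)$ are the eigenvalues of $A$. So each $\lambda_j$ is continuous and nondecreasing in $q$, and Theorem 3.2 yields
$$\min_{q\in\operatorname{quad}f(\bar x|\bar g)}\lambda_j(q)=\liminf_{(x,g)\to(\bar x,\bar g)}\lambda_j(q_{x,g}),\qquad j=1,\dots,n.$$
Here and below, limits involving $q_{x,g}$ run over pairs having a $\mathcal U$-Hessian.

The theorem also controls difference quotients at pairs where no epi-derivative exists. The left side of the next formula is the *strict second subderivative*; for its relation to quadratic bundles, compare [30].

**Corollary 3.3.** *Suppose (A) holds. For every $w\in\mathbb R^n$,*
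$$\liminf_{\substack{(x,g)\to(\bar x,\bar g)\\ w'\to w,\ t\searrow0}}\Delta_t^2f(x|g)(w')\;=\;\liminf_{\substack{(x,g)\to(\bar x,\bar g)\\ w'\to w}}q_{x,g}(w')\;=\;\min_{q\in\operatorname{quad}_{\mathcal U}f(\bar x|\bar g)}q(w).$$

**Proof.** Both inequalities "$\le$", with an infimum on the right, follow from Lemma 2.4(ii) and the definition of an epi-limit. Let $\alpha$ be the left side. We may suppose that $\alpha<+\infty$, and prox-regularity gives $\alpha>-\infty$. By Theorem 3.2, it suffices to find $q\in\operatorname{quad}f(\bar x|\bar g)$ with $q(w)\le\alpha$.

Use Subsection 2.3 with an arbitrary $R>\rho$. Fenchel's inequality and (4) give
$$\Delta_t^2h(z|x)(Rw')\ge R|w'|^2-\Delta_t^2f(x|g)(w').$$
Since $\nabla h$ is Lipschitz continuous, the left side is at most the essential supremum of $R^2\langle w',\nabla^2h\,w'\rangle$ over any neighborhood of the segment $[z,z+tRw']$. Passing to the limit, we find a matrix $A_R$ as in (6) with
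$$R^2\langle w,A_Rw\rangle\ge R|w|^2-\alpha.$$
For the element $q_R:=A_R^\sharp-R|\cdot|^2$ of the bundle, conjugacy gives
$$R^2\langle w,A_Rw\rangle=R|w|^2-\min_{w'}\{q_R(w')+R|w'-w|^2\}.$$
So $q_R(w_R)+R|w_R-w|^2\le\alpha$ for some $w_R$. Because $q_R\ge-\rho|\cdot|^2$, we have $w_R\to w$ as $R\to\infty$. The bundle is compact and does not depend on $R$. Any cluster point $q$ of the $q_R$ satisfies $q(w)\le\alpha$. □

**Example 3.4.** Equality cannot be required in Theorem 3.2. Let $\theta$ be the distribution function of a number in $[0,1]$ whose binary digits are independent and equal to $1$ with probability $1/3$. It is continuous and strictly increasing. Let $f(x)=\int_0^x\theta$ on $[0,1]$, and $f=+\infty$ elsewhere. Then $f$ is convex, and $\mathcal V(x)=\{0\}$ on $(0,1)$.

The difference quotients of $\theta$ over successive nested dyadic intervals have ratio $2/3$ or $4/3$. So every finite derivative of $\theta$ is zero, and all $\mathcal U$-Hessians on $(0,1)$ vanish. The inverse of $\theta$ is differentiable almost everywhere, and its derivative must then be zero as well. Thus, for almost every $g\in(0,1)$, the epi-derivative at $(\theta^{-1}(g),g)$ is the indicator of $\{0\}$, and there is no $\mathcal U$-Hessian. At every $\bar x\in(0,1)$ this indicator belongs to the quadratic bundle, while the only limiting $\mathcal U$-Hessian is $0$.

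**Example 3.5.** Ordinary Hessians cannot replace $\mathcal U$-Hessians. The function
$$f(u_1,u_2,v)=\max\{v+u_1^2-2u_2^2,\ -v-2u_1^2+u_2^2\}$$
satisfies (A) at $\bar x=\bar g=0$. Each of its ordinary Hessians has exactly one negative eigenvalue. Its $\mathcal U$-Hessian at $(0,0)$ is $-I$ on $\mathbb R^2$, which has two.

### 3.3. $\mathcal U$-Hessians decide variational convexity and tilt stability

A point $\bar x$ is a *tilt-stable* minimizer [26] if, for some $\delta>0$, the mapping
$$g\mapsto\operatorname*{argmin}_{|x-\bar x|\le\delta}\{f(x)-\langle g,x\rangle\}$$
is single-valued and Lipschitz continuous near $0$, with value $\bar x$ at $0$. Suppose $f$ is prox-regular at $\bar x$ for $0$. It is known that tilt stability is then equivalent to variational $s$-convexity for some $s>0$. Moreover, the Lipschitz modulus at $0$ is the reciprocal of the supremum of such $s$; see [28] and [10, Section 5].

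**Theorem 3.6.** *Suppose (A) holds, and let $s\in\mathbb R$. The following are equivalent.*

*(i) $f$ is variationally $s$-convex at $\bar x$ for $\bar g$.*

*(ii) $H(x|g)\succeq sI$ at every pair near $(\bar x,\bar g)$ that has a $\mathcal U$-Hessian.*

*(iii) $H(x|g)\succeq sI$ at every admissible pair near $(\bar x,\bar g)$.*

*When $\bar g=0$, the point $\bar x$ is a tilt-stable minimizer if and only if*
$$s^*:=\liminf_{(x,g)\to(\bar x,0)}\lambda_1(q_{x,g})>0,$$
*and the Lipschitz modulus is then $1/s^*$.*

**Proof.** Item (i) implies (ii) by Lemma 2.4(ii), and (ii) clearly implies (iii).

Assume (iii). If $s\le-\rho$, then (i) is part of (A), so we may suppose $R+s>0$. On a small open ball $O$ about $0$, Lemma 2.4 shows that
$$\nabla^2h(z)\preceq(R+s)^{-1}I$$
whenever the pair corresponding to $z$ is admissible. If this inequality failed at some $z\in O$, Lemma 3.1 with $B=\nabla^2h(z)-\varepsilon I$ and $\varepsilon$ small would make it fail at an admissible pair. Hence it holds almost everywhere in $O$.

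Let $(x,g)$ correspond to a point $z$ near $0$, let $x'$ be near $0$, and put $y:=(R+s)(x'-x)$. Then $z$ and $z+y$ lie in $O$, and
$$\begin{aligned}F(x')&\ge\langle z+y,x'\rangle-h(z+y)\\&\ge\langle z+y,x'\rangle-h(z)-\langle x,y\rangle-\frac{|y|^2}{2(R+s)}\\&=F(x)+\langle z,x'-x\rangle+\frac{R+s}2|x'-x|^2.\end{aligned}$$
This is (1). The last assertion follows from the result recalled before the theorem. □

Prox-regularity cannot be omitted. On $(0,1)$, the negative of the function in Example 3.4 is $C^1$ and strictly concave, yet its Hessian vanishes wherever it exists.

The arcs in (2) make item (iii) usable with composite data. Consider the problem
$$\text{minimize }\phi(x)\quad\text{subject to}\quad c(x)\in K,\tag{14}$$
where $\phi:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^l$ are $C^2$, and $K$ is closed and convex. Let $f$ equal $\phi$ on the feasible set and $+\infty$ elsewhere. *Robinson's qualification* at a feasible point $\bar x$ is
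$$N_K(c(\bar x))\cap\ker c'(\bar x)^\top=\{0\}.$$
It persists at nearby feasible points and makes $f$ prox-regular at $\bar x$ [31, 13.32]. For feasible $x$ near $\bar x$, we have $g\in\partial f(x)$ exactly when the multiplier set
$$Y(x,g):=\{y\in N_K(c(x)):\nabla\phi(x)+c'(x)^\top y=g\}$$
is nonempty.

A direction $w$ is *critical* at $(x,g)$ if $c'(x)w\in T_K(c(x))$ and $\langle\nabla\phi(x)-g,w\rangle=0$. The associated inner second-order tangent set is the convex set
$$T(x,w):=\big\{\beta:\operatorname{dist}\big(c(x)+tc'(x)w+\tfrac12t^2\beta,\,K\big)=o(t^2)\text{ as }t\searrow0\big\}.$$
With the convention $\sup\emptyset=-\infty$, put
$$\Sigma(x,g,w):=\sup_{y\in Y(x,g)}\Big\{\big\langle w,\nabla^2(\phi+\langle y,c\rangle)(x)\,w\big\rangle-\sup_{\beta\in T(x,w)}\langle y,\beta\rangle\Big\}.$$
The necessary condition of Kawasaki [14] and Cominetti [7] concerns a local minimizer $x$ of $f-\langle g,\cdot\rangle$ that satisfies Robinson's qualification. It states that $\Sigma(x,g,w)\ge0$ for every critical $w$; see [4, Theorem 3.45].

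**Theorem 3.7.** *In problem (14), suppose Robinson's qualification holds at $\bar x$ and $0\in\partial f(\bar x)$. For $s\in\mathbb R$, the function $f$ is variationally $s$-convex at $\bar x$ for $0$ if and only if*
$$\Sigma(x,g,w)\ge s|w|^2\quad\text{for all pairs }(x,g)\text{ near }(\bar x,0)\text{ and all }w\text{ critical at }(x,g).\tag{15}$$
*In particular, $\bar x$ is a tilt-stable minimizer if and only if (15) holds for some $s>0$. The Lipschitz modulus is the reciprocal of the supremum of these $s$.*

**Proof.** If (1) holds, then for every nearby pair $x$ is a local minimizer of $\phi-\langle g,\cdot\rangle-\frac s2|\cdot-x|^2$ over the feasible set. The necessary condition for that problem is (15).

Conversely, assume (15), and localize $f$ so that (A) holds. Take an admissible pair $(x,g)$ near $(\bar x,0)$, a vector $w\in\mathcal U(x)$, and an arc $\chi$ as in (2). The arc is feasible, so expanding $c(\chi(t))$ gives
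$$c'(x)w\in T_K(c(x)),\qquad\beta:=c'(x)\zeta+c''(x)(w,w)\in T(x,w).$$
Expanding $f(\chi(t))=\phi(\chi(t))$ and comparing with (2) shows that $w$ is critical. It also shows that, for every $y\in Y(x,g)$,
$$\begin{aligned}\langle w,H(x|g)w\rangle&=\langle w,\nabla^2\phi(x)w\rangle+\langle\nabla\phi(x)-g,\zeta\rangle\\&=\big\langle w,\nabla^2(\phi+\langle y,c\rangle)(x)\,w\big\rangle-\langle y,\beta\rangle.\end{aligned}$$
Hence $\langle w,H(x|g)w\rangle\ge\Sigma(x,g,w)\ge s|w|^2$, and Theorem 3.6 applies. □

At a single point, positivity of $\Sigma$ is sufficient for optimality under an additional hypothesis on $K$, such as second-order regularity [3] or parabolic regularity [21]. The earlier characterizations of tilt stability by conditions of this type that we know of use a particular cone, as in [2], or a hypothesis of that kind, as in [23]. Theorem 3.7 asks only that $K$ be closed and convex.

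### 3.4. Elliptic equations pass to epi-derivatives when $\mathcal V=\{0\}$

Our last result uses the absence of a convex hull in Theorem 3.2. Let $\mathcal G:(-\infty,+\infty]^n\to\mathbb R$ be continuous and nondecreasing in each variable. Write $\lambda=(\lambda_1,\dots,\lambda_n)$ for the ordered eigenvalues.

A continuous function $f$ is a *viscosity solution* [8] of $\mathcal G(\lambda(\nabla^2f))=0$ if, for every $C^2$ function $\varphi$, the quantity $\mathcal G(\lambda(\nabla^2\varphi))$ is nonnegative at local maximizers of $f-\varphi$ and nonpositive at local minimizers. The function $f$ is *semiconvex* if, locally, $f+\frac\rho2|\cdot|^2$ is convex for some $\rho>0$.

**Corollary 3.8.** *Let $f$ be a $C^1$ semiconvex viscosity solution of $\mathcal G(\lambda(\nabla^2f))=0$ on an open subset of $\mathbb R^n$. Then every quadratic epi-derivative $q$ of $f$ satisfies $\mathcal G(\lambda(q))=0$.*

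*For the special Lagrangian equation, where $\mathcal G(\lambda)=\sum_j\arctan\lambda_j-\Theta$ with $\Theta$ constant, the graph of $\nabla f$ is a locally area-minimizing Lipschitz submanifold of $\mathbb R^{2n}$.*

**Proof.** Let $q=\mathrm d^2f(\bar x|\nabla f(\bar x))$. Restrict $f$ to a small closed ball about $\bar x$, so that (A) holds. Near $\bar x$ we have $\mathcal V(x)=\{0\}$. Thus $\mathcal U$-Hessians are ordinary Hessians, and these satisfy the equation. Theorem 3.2 gives $q'\le q$ with $\mathcal G(\lambda(q'))=0$. Hence $\mathcal G(\lambda(q))\ge0$.

Let $M_\varepsilon$ be the block-diagonal matrix that represents $q-\varepsilon|\cdot|^2$ on $\operatorname{dom}q$ and equals $\varepsilon^{-1}I$ on its orthogonal complement. Then $q(w)>\langle w,M_\varepsilon w\rangle$ for all $w\ne0$. By [31, 13.24], a quadratic polynomial with Hessian $M_\varepsilon$ touches $f$ from below at $\bar x$. So $\mathcal G(\lambda(M_\varepsilon))\le0$. Letting $\varepsilon\searrow0$ gives $\mathcal G(\lambda(q))\le0$.

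For the last assertion, identify $\mathbb R^{2n}$ with $\mathbb C^n$. By Lemma 2.2, up to a translation, the graph has the local bi-Lipschitz parametrization
$$z\mapsto p(z)+i\big(z-Rp(z)\big).$$
Wherever $A=\nabla^2h(z)$ exists, the complex determinant of $A+i(I-RA)$ is nonzero. Its argument is $\sum_j\arctan\lambda_j(q)$ modulo $2\pi$, where $q=A^\sharp-R|\cdot|^2$. By the first part, this sum is $\Theta$. The graph is therefore calibrated by the real part of $e^{-i\Theta}$ times the complex volume form, and calibrated submanifolds are area-minimizing [13]. □

**Remark 3.9.** Convex viscosity solutions of the special Lagrangian equation are smooth [5]. On the other hand, Mooney and Savin [22] constructed Lipschitz viscosity solutions that are not $C^1$ and whose gradient graphs are not minimal. Corollary 3.8 shows that a semiconvex solution can fail in this way only if it has a nontrivial $\mathcal V$-space at some point.
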